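\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\be}{\mathrm{beta}}

\begin{document}
\title{\textbf{On Finite Sum Approximations of the Beta Process with Optimal Posterior Error over All Right-Censored Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a finite random sum $\sum_{i=1}^{K}p_i\delta_{\theta_i}$ with $EK\le n$ can replace the beta process $BP(c(\cdot),A_0(\cdot))$ as a prior for a cumulative hazard. The time interval is bounded, $A_0$ is continuous and finite, and $c$ is bounded away from zero and infinity. The error is the total variation distance between the two predictive distributions, maximized over all right-censored samples of all sizes. With $\kappa=\int c\,dA_0$, the smallest error is of exact order $e^{-n/\kappa}$. This order is attained by an explicit prior that does not depend on the data, and the upper bound extends to a coupling of the full posteriors. Among compound Poisson priors without fixed atoms, the smallest error is asymptotic to $\kappa/(en)$. The approximation of Al-Labadi (2016), taken in its compound Poisson form, attains the order $1/n$. It also has exactly the smallest expected number of atoms among all finite sum priors with mean $A_0$ that inflate the posterior jump at an untied death by no more than it does.

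\vspace{9pt}\noindent\textsc{Key words:} Beta process, Compound Poisson process, Finite sum approximation, Lower bounds, Right censoring.

\vspace{9pt}\noindent\textbf{MSC 2020} Primary 62F15, 60G57; Secondary 62N01.
\end{abstract}

\section{Introduction}

This paper asks how accurately the beta process of Hjort (1990) can be replaced, as a prior, by a random measure of the form
\begin{equation}\label{sum}
A=\sum_{i=1}^{K}p_i\delta_{\theta_i},
\end{equation}
where $K$ is a finite random integer, the $\theta_i\in(0,t_0]$ are distinct, $p_i\in(0,1)$, and the joint distribution is arbitrary. We call the law of (\ref{sum}) a \emph{finite sum prior}. Al-Labadi (2016) proposed the approximation
\begin{equation}\label{AL}
\sum_{i}L_{n,\theta_i}^{-1}\left(\frac{\Gamma_i}{nA_0(t_0)}\right)\delta_{\theta_i}
\end{equation}
of $BP(c(\cdot),A_0(\cdot))$ and studied its vague convergence. Here the $\theta_i$ are i.i.d.\ from $A_0/A_0(t_0)$, the $\Gamma_i$ are the arrival times of an independent unit Poisson process, and $L^{-1}_{n,\theta}(u)$ is the $(1-u)$-quantile of the $\be(c(\theta)/n,c(\theta)-c(\theta)/n)$ distribution. That paper keeps the first $n$ terms, and it compares algorithms by their maximum errors in the prior mean and standard deviation. We use a posterior counterpart of the first criterion: the error in the posterior mean of the lifetime distribution, maximized over all right-censored samples. A prior with at most $n$ atoms cannot produce $n+1$ distinct death times. We therefore sum (\ref{AL}) over all $i$ for which the quantile is defined, that is, over $\Gamma_i<nA_0(t_0)$. This makes it a compound Poisson process, like the approximation of Lee and Kim (2004).

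Suppose that $A_0$ is continuous and finite and that $c$ is bounded away from zero and infinity, and put $\kappa=\int_0^{t_0}c\,dA_0$. We show that the best compound Poisson prior with $n$ expected atoms and no fixed atoms has error $(1+o(1))\kappa/(en)$, and that (\ref{AL}) is within a constant factor of this. For a one-sided criterion on individual jumps, (\ref{AL}) is exactly optimal among all finite sum priors with mean $A_0$. Our main result is a finite sum prior, with dependent increments, whose error is $O(e^{-n/\kappa})$, together with a matching lower bound for all finite sum priors. This is also the order of the expected mass lost by discarding the jumps of the beta process below the level that leaves $n$ of them on average. Thus accuracy for every sample costs only a bounded number of expected atoms more than this truncation of the prior.

The error bounds of Ishwaran and James (2001), Campbell, Huggins, How and Broderick (2019) and Nguyen, Huggins, Masoero, Mackey and Broderick (2024) concern the marginal law of $N$ observations in mixture and feature models, and they deteriorate as $N$ grows. Griffin (2016) chooses a truncation level from the data. Ascolani (2026) gives asymptotic posterior guarantees for truncated Dirichlet process mixtures when the data come from a finite mixture. We know of no earlier bound for a finite sum prior that holds simultaneously for all sample sizes and all data. The closest work on lower bounds is that of Kim and Lee (2001, 2004). They found that changing the behavior of the L\'evy measure near zero can make a survival posterior inconsistent or slow, and our bounds for compound Poisson priors use the same mechanism, with no regularity assumption on the L\'evy measure. In the other direction, De Blasi, Lijoi and Pr\"unster (2013) showed that some Gibbs-type priors with finitely many atoms are consistent at continuous distributions.

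Section 2 defines the error and proves the lower bound for all finite sum priors. Section 3 constructs a prior that attains it and derives a Bernstein--von Mises theorem for that prior. Section 4 treats compound Poisson priors, including (\ref{AL}). Section 5 contains closing remarks.

\section{Posterior Error of Finite Sum Priors}

Throughout, $A_0$ is a nonatomic measure on $(0,t_0]$ with $0<A_0(t_0)<\infty$, and $c$ is a Borel function with $0<c_-\le c\le c_+<\infty$. We identify measures with their distribution functions. The letter $C$ denotes positive constants that depend only on $c_-$, $c_+$ and $A_0(t_0)$, and never on the data. Let $P$ be the law of the beta process. Under $P$, the points $(\theta_i,p_i)$ form a Poisson process with mean measure $\nu_t(ds)A_0(dt)$, where
$$\nu_t(ds)=c(t)s^{-1}(1-s)^{c(t)-1}ds,\qquad 0<s<1 .$$

A cumulative hazard $A$ with continuous part $A^c$ has the survival function $S_A(t)=e^{-A^c(t)}\prod_{v\le t}(1-A\{v\})$. Let $F_A$ be the corresponding lifetime distribution on $(0,t_0]\cup\{\infty\}$, where $\infty$ stands for survival beyond $t_0$. Write $d_{TV}(F,F')=\sup_B|F(B)-F'(B)|$, and let $\|A-A'\|$ be the total mass of $|A-A'|$. Two lifetimes can be coupled so that, while both are alive, they end together with hazard $A\wedge A'$ and separate with hazard $|A-A'|$. Hence
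\begin{equation}\label{tv}
d_{TV}(F_A,F_{A'})\le\int S_A(t-)\,|A-A'|(dt)\le\|A-A'\| .
\end{equation}

Given $A$, let $X_1,\ldots,X_N$ be i.i.d.\ from $F_A$, where $N\ge0$. Let $z_1,\ldots,z_N\in(0,t_0]$ be fixed censoring times. The data $x$ consist of the pairs $(\min(X_j,z_j),I(X_j\le z_j))$. Let $Y(t)$ be the number of $j$ with $\min(X_j,z_j)\ge t$, and let $D(t)$ be the number of observed deaths at $t$. The death times, where $D\ge1$, are denoted by $t_1<t_2<\cdots$. For purely atomic $A$, the likelihood is
\begin{equation}\label{lik}
\prod_t A\{t\}^{D(t)}(1-A\{t\})^{Y(t)-D(t)} .
\end{equation}
The next lemma is the standard conjugacy formula; see Hjort (1990) and Kim (1999).

\begin{lemma}\label{conj}
Let the points $(\theta_i,p_i)$ form a Poisson process with mean measure $\rho_t(ds)\Lambda(dt)$, where $\Lambda$ is nonatomic and $\iint s\,\rho_t(ds)\Lambda(dt)<\infty$. Given $x$, the points outside the death times form a Poisson process with mean measure $(1-s)^{Y(t)}\rho_t(ds)\Lambda(dt)$. The weights at the death times are independent of this process and of each other, with laws proportional to $s^{D(t)}(1-s)^{Y(t)-D(t)}\rho_t(ds)$. The distribution $E(F_A\mid x)$ has cumulative hazard $E(A\mid x)$.
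\end{lemma}

For a prior $Q$, let $Q^x$ be its posterior, let $\hat F_Q=E_Q(F_A\mid x)$ be its predictive distribution, and let $\hat S_Q$ be the survival function of $\hat F_Q$. We use Lemma \ref{conj} to define $P^x$ for every $x$. Put
$$\sigma(t)=c(t)+Y(t),\qquad \nu^x_t(ds)=(1-s)^{Y(t)}\nu_t(ds).$$
Under $P^x$, the weight at a death time $t$ has law $\beta_t=\be(D(t),\sigma(t)-D(t))$. The hazard of $\hat F_P$ has continuous part $c\,dA_0/\sigma$ and jumps $D/\sigma$. If all $z_j=t_0$ and $y\ge1$ individuals survive beyond $t_0$, then $1-D/\sigma\ge1-D/Y$ and a telescoping product give
\begin{equation}\label{SP}
\hat S_P(t-)\ge e^{-\kappa/y}\,\frac{Y(t)}{N},\qquad \hat S_P(t_0)\ge e^{-\kappa/y}\,\frac yN .
\end{equation}

\begin{definition}
The maximum posterior error of a finite sum prior $Q$ is
$$\Err(Q)=\sup_{N,z_1,\ldots,z_N}\ \operatorname*{ess\,sup}_x\ d_{TV}(\hat F_Q,\hat F_P),$$
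where the essential supremum refers to the marginal law of the data under $Q$.
\end{definition}

Thus our lower bounds use only data that $Q$ itself can produce. Our upper bounds hold for every $x$.

\begin{theorem}\label{lower}
Every finite sum prior $Q$ with $E_QK\le n$ satisfies $\Err(Q)\ge C^{-1}e^{-n/\kappa}$.
\end{theorem}

\begin{proof}
Let $\epsilon\in(0,1]$ satisfy $\Err(Q)\le\epsilon$, and take all $z_j=t_0$. The data are then $X_1,\ldots,X_N$, and the predictive distribution is the conditional law of $X_{N+1}$. By induction on $N$, the laws of $(X_1,\ldots,X_N)$ under $Q$ and $P$ are within $N\epsilon$ in total variation.

Let $N\ge1$, let $y_N$ be the number of survivors, and put $a=\min(1,c_-)/2$. Given $A$, the variable $y_N$ is binomial, so
$$E_P\frac1{1+y_N}\le E_P\min\left(1,\frac1{NS_A(t_0)}\right)\le N^{-a}E_PS_A(t_0)^{-a}.$$
The last expectation equals $\exp\iint((1-s)^{-a}-1)\nu_t(ds)A_0(dt)\le C$. Therefore $E_Q(1+y_N)^{-1}\le CN^{-a}+N\epsilon$.

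By (\ref{SP}), the continuous part of $\hat F_P$ has mass
$$\int\hat S_P(t-)\frac{c(t)}{c(t)+Y(t)}A_0(dt)\ge\frac\kappa N\left(1-\frac{C}{1+y_N}\right).$$
With $C\ge1$, this also holds when $y_N=0$. It follows that the $Q$-probability that $X_{N+1}$ is finite and different from $X_1,\ldots,X_N$ is at least $\kappa/N-CN^{-1-a}-C\epsilon$. Each such event reveals a new atom of $A$. Summing over $1\le N\le1/\epsilon$ gives $n\ge\kappa\log(1/\epsilon)-C$, which proves the theorem.
\end{proof}

\section{An Optimal Finite Sum Approximation of the Beta Process}

We generate the atoms in time order and modify the L\'evy measure below a threshold. The modification preserves the mean to first order. Every atom has a chance of lowering the threshold, so a sample that is large enough to detect the modification also drives the threshold down.

Let $g(v)=4v-3v^2$ for $0\le v\le1$ and $g(v)=1$ for $v\ge1$. Then
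\begin{equation}\label{g}
\begin{gathered}
\min(v,1)\le g(v)\le\min(4v,4/3),\qquad |g(v)-1|\le I(v<1),\\
\int_0^1g(v)\,dv=1,\qquad |vg'(v)|\le2\min(g(v),1)\quad(v\ne1).
\end{gathered}
\end{equation}
In particular, $1/4\le g(2v)/g(v)\le4$. Let $\mathcal R=\{2^{-k}:k\ge1\}$. For $0<v<1$, let $[v]$ be the largest element of $\mathcal R$ not exceeding $v$. For $r_0\in\mathcal R$, the prior $Q_{r_0}$ is defined by the following algorithm.
\begin{enumerate}
\item Start at time $0$ with no atoms and with threshold $r=r_0$.
\item Generate the first point $(\theta,p)$, after the current time, of a new Poisson process with mean measure $g(s/r)\nu_t(ds)A_0(dt)$. If there is none, stop.
\item Add the atom $p\delta_\theta$ to $A$, and generate an independent mark $U$, uniform on $(0,1)$.
\item Replace $r$ by $\min(r,[Up])$, move to time $\theta$, and return to step 2.
\end{enumerate}
The product $Up$ resembles the slice variable of Walker (2007), but here it is part of the prior. Let $R(t)$ be the right-continuous threshold process. We call an atom \emph{refining} if $Up<R(\theta-)$. A refining atom at least halves the threshold, and the other atoms leave it unchanged. Let $\lambda_t(r)=\int g(s/r)\nu_t(ds)$ be the rate of atoms at threshold $r$. All rates are taken with respect to $A_0$.

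\begin{lemma}\label{count}
$Q_{r_0}$ is a finite sum prior with $EK\le\kappa\log(1/r_0)+C$. Moreover, $|\lambda_t(r/2)-\lambda_t(r)|\le C$ for all $t$ and all $r\in\mathcal R$.
\end{lemma}

\begin{proof}
On $(0,1/2]$ we have $(1-s)^{c(t)-1}\le\min(2,1+2s)$, and $\nu_t([1/2,1))\le2$. By (\ref{g}), $\lambda_t(r)\le c(t)\log(1/r)+C$ and $|\lambda_t(r/2)-\lambda_t(r)|\le\int_0^r8(s/r)\nu_t(ds)\le C$.

An atom of size $s$ is refining with probability $\min(1,r/s)$. In that case $Us$ is uniform on $(0,\min(s,r))$, so $\log(1/R)$ increases on average by at most $2+\log^+(r/s)$. The same bounds on $\nu_t$ give
$$\int g(s/r)\min(1,r/s)\left(2+\log^+(r/s)\right)\nu_t(ds)\le C .$$
Thus refining atoms arrive at a bounded rate, the algorithm stops almost surely, and $E\log(1/R(t))\le\log(1/r_0)+C$. Finally, $EK=E\int\lambda_t(R(t))A_0(dt)$.
\end{proof}

We next collect some estimates for one beta variable $B$. For a bounded function $\psi$, put
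$$W(\psi)=\sup_\ell|\Cov(\psi(B),\ell(B))| ,$$
where $\ell$ ranges over the $1$-Lipschitz functions. The functional $W$ is subadditive. For $\psi>0$, the ratio $W(\psi)/E\psi(B)$ is the Wasserstein distance between the law of $B$ and that law reweighted by $\psi$. It is therefore the mean absolute difference under the quantile coupling of the two laws. Part (i) below is the beta case of a bound of Ley, Reinert and Swan (2017).

\begin{lemma}\label{beta}
Let $B\sim\be(d,b)$, where $d\ge1$ is an integer and $b>0$, and let $\sigma=d+b$.
\begin{enumerate}
\item[(i)] Let $\psi$ be absolutely continuous on $[0,1]$. Then $W(\psi)\le\sigma^{-1}E|B\psi'(B)|$ and $\Cov(\psi(B),B)=\sigma^{-1}E[B(1-B)\psi'(B)]$.
\item[(ii)] $\Pr(B<r)\le\sigma r$ for $0<r<1$.
\item[(iii)] Let $\sigma r\le1/2$ and $q=E[g(B/r)\min(1,r/B)]$. Then
$$|Eg(B/r)-1|\le32\,\sigma rq,\qquad W(g(\cdot/r))\le40\,rq .$$
\end{enumerate}
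\end{lemma}

\begin{proof}
(i) Hoeffding's identity states that
$$\Cov(\psi(B),\ell(B))=\iint\psi'(u)\ell'(v)\,\Cov(I(B>u),I(B>v))\,du\,dv .$$
The kernel is nonnegative. Its integral over $v$ is $\Cov(I(B>u),B)$, which equals $u(1-u)/\sigma$ times the density of $B$ at $u$. Both claims follow.

(ii) $B$ is stochastically at least as large as a $\be(1,b)$ variable, and $\sigma>1$. Hence $\Pr(B<r)\le1-(1-r)^\sigma\le\sigma r$.

(iii) First let $d=1$. On $(0,r)$, the function $(1-s)^{b-1}$ lies between $(1-r)^\sigma$ and $(1-r)^{-1}$. So it lies in $[1/2,2]$ and is within $2\sigma r$ of $1$. Consequently,
$$br/2\le\Pr(B<r)\le8E[B/r;\,B<r]\le8q .$$
Since $\int_0^r(g(s/r)-1)ds=0$, we obtain $|Eg(B/r)-1|\le br\cdot2\sigma r\le32\sigma rq$. In the definition of $W$ we may assume $\ell(0)=0$. As $EB=1/\sigma$,
$$W(g(\cdot/r))\le E\big[B\,|g(B/r)-1|\big]+|Eg(B/r)-1|\,EB\le8rq+32rq .$$

Now let $d\ge2$ and $B'\sim\be(d-1,b)$. Then
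\begin{align*}
\Pr(B<r)&\le E[r/B;\,B<r]=E(r/B)\Pr(B'<r),\\
q&\ge E[r/B;\,B\ge r]=E(r/B)\Pr(B'\ge r).
\end{align*}
By (ii), $\Pr(B'<r)\le\sigma r\le1/2$. Hence $|Eg(B/r)-1|\le\Pr(B<r)\le2\sigma rq$. By (i) and (\ref{g}), $W(g(\cdot/r))\le2\sigma^{-1}\Pr(B<r)\le4rq$.
\end{proof}

We now fix the data $x$ and describe the posterior of $Q_{r_0}$. A finite set $\omega$ of marked points $(\theta,p,U)$ with times in $(t,t_0]$, together with a starting value $R(t)=r$, determines $R$ on $[t,t_0]$. Put
$$J_{t,r}(\omega)=\prod_{(\theta,p,U)\in\omega}g\left(\frac p{R(\theta-)}\right)\exp\left(-\int_t^{t_0}\lambda_v(R(v))A_0(dv)\right).$$
On sets of $k$ points, the prior has density $J_{0,r_0}$ with respect to the measure $\frac1{k!}\prod_{i\le k}A_0(d\theta_i)\nu_{\theta_i}(dp_i)dU_i$. Define a measure $M_t$ on finite sets as follows. There is one point at each death time $t_i>t$, with weight $\beta_{t_i}(dp)dU$. There are also $k\ge0$ further points with times in $(t,t_0]$, with weight $\frac1{k!}\prod_{i\le k}A_0(d\theta_i)\nu^x_{\theta_i}(dp_i)dU_i$. Multiply the prior by (\ref{lik}) and single out the points at the death times. This shows that the posterior is proportional to $J_{0,r_0}\,dM_0$, and we use this version for every $x$. Define
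\begin{equation}\label{h}
h_t(r)=\exp\left(\int_t^{t_0}\!\!\int\left(1-(1-s)^{Y(v)}\right)\nu_v(ds)A_0(dv)\right)\int J_{t,r}\,dM_t .
\end{equation}

There is a second expression for $h$. Let $\tilde E_{t,r}$ denote expectation for an auxiliary process started from $R(t)=r$. Its atoms arrive with intensity $g(s/R(v-))\nu^x_v(ds)A_0(dv)$, and at each death time $t_i>t$ it has an atom of independent size $B_i\sim\beta_{t_i}$. All atoms receive uniform marks and update $R$ as in step 4. Dividing $J_{t,r}$ by the density of this process with respect to $M_t$ gives
\begin{equation}\label{FK}
h_t(r)=\tilde E_{t,r}\left[Z_t\exp\left(\int_t^{t_0}V_v(R(v))A_0(dv)\right)\right],\qquad Z_t=\prod_{t_i>t}g\left(\frac{B_i}{R(t_i-)}\right),
\end{equation}
where
$$V_v(r)=\int(1-g(s/r))\left(1-(1-s)^{Y(v)}\right)\nu_v(ds),\qquad |V_v(r)|\le2c_+Y(v)r .$$
In particular, for fixed $x$ the function $h$ is positive and bounded. The number $h_0(r_0)$ is the ratio of the marginal densities of $x$ under $Q_{r_0}$ and $P$, so the two marginal laws are equivalent.

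Put $m(t)=1+c_++Y(t)$. This function is nonincreasing, and $\sigma\le m\le C\sigma$.

\begin{lemma}\label{hlem}
There is $\eta\in(0,1/2]$, depending only on $c_-$, $c_+$ and $A_0(t_0)$, such that the following hold for all $x$, $t$ and $r\in\mathcal R$.
\begin{enumerate}
\item[(i)] $C^{-1}\le h_t(r/2)/h_t(r)\le C$.
\item[(ii)] If $m(t)r\le\eta$, then $|h_t(r)-1|\le Cm(t)r\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\omega$ and compare the thresholds started from $r$ and from $r/2$. Both are constant until the first point with $Up<r$, if there is one. At that point both become $[Up]\le r/2$, and they agree from then on. All earlier points have $p>r$, so their factors $g$ equal $1$ in both products. The two products therefore differ in at most one factor, by a ratio in $[1/4,4]$. By Lemma \ref{count}, the exponents differ by at most $C$. Thus $C^{-1}\le J_{t,r/2}/J_{t,r}\le C$, and (\ref{h}) gives the claim.

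(ii) Since $R$ and $m$ are nonincreasing, the integral of $V$ in (\ref{FK}) is at most $Cm(t)r$ in absolute value. It is therefore enough to estimate $k_v(r)=\tilde E_{v,r}Z_v$. Fix $t$ and put $L=128\,m(t)$. We claim that
\begin{equation}\label{ind}
|k_v(r)-1|\le Lr\qquad\text{for } t\le v\le t_0 \text{ and } r\in\mathcal R \text{ with } Lr\le1 .
\end{equation}
We argue backwards over the finitely many death times. From the last one onwards, $k_v=1$. Across an interval without deaths, $k_v(r)$ is an average of later values at thresholds at most $r$, so (\ref{ind}) is preserved. Let $v>t$ be a death time. The value just before $v$ is
$$k_{v-}(r)=E[g(B/r)k_v(r')],\qquad B\sim\beta_v,\quad r'=\min(r,[UB]).$$
Let $q$ be as in Lemma \ref{beta}(iii), which applies because $\sigma(v)r\le m(t)r\le1/2$. A refining atom has $r'\le r/2$, so $E[g(B/r)r']\le rEg(B/r)-rq/2$. Hence
\begin{align*}
|k_{v-}(r)-1|&\le|Eg(B/r)-1|+L\,E[g(B/r)r']\\
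&\le Lr+(1+Lr)\,|Eg(B/r)-1|-Lrq/2\\
&\le Lr+64\,m(t)rq-Lrq/2=Lr .
\end{align*}
This proves (\ref{ind}). Part (ii) follows on taking $\eta$ small enough.
\end{proof}

At every time $t$, the measure $J_{0,r_0}\,dM_0$ factors into a part for the points up to $t$ and the part $J_{t,R(t)}\,dM_t$ for the later points. Integrating out the later points gives the following sequential description of the posterior, which is a Doob transform. Suppose that $R(t-)=r$, and write $H(r')=h_t(r')/h_t(r)$. Outside the death times, a point with size $s$ and mark $u$ arrives at rate
$$g(s/r)\,H(\min(r,[us]))\,\nu_t^x(ds)\,du .$$
At a death time there is one point, whose law is proportional to the same expression with $\beta_t$ in place of $\nu_t^x$. The integral of $g(s/r)H(\min(r,[us]))$ over $u$ is
\begin{equation}\label{f}
f(s)=(1-r/s)_++\tau(s),\qquad \tau(s)=\frac{g(s/r)}s\int_0^{\min(s,r)}H([v])\,dv .
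\end{equation}
Both functions depend on $t$ and $r$, and $\tau$ is the contribution of the refining atoms. Thus refining atoms arrive at rate $\int\tau\,d\nu^x_t$ outside the death times. The atom at a death time is refining with probability $E\tau(B)/Ef(B)$, where $B\sim\beta_t$. The next lemma bounds the local error in terms of these two quantities.

\begin{lemma}\label{step}
Let $\zeta=\min(r,1/m(t))$. At a death time $t$, with $B\sim\beta_t$,
\begin{equation}\label{s1}
W(f)\le C\zeta\,E\tau(B).
\end{equation}
At any other time,
\begin{equation}\label{s2}
\int s\,|f(s)-1|\,\nu_t^x(ds)\le C\zeta\left(1+\int\tau\,d\nu_t^x\right).
\end{equation}
\end{lemma}

\begin{proof}
Write $m=m(t)$, $\sigma=\sigma(t)$ and $c=c(t)$. Note that $\int s\,\nu_t^x(ds)=c/\sigma\le C/m$.

\emph{Case 1: $mr>\eta$.} Here $1/m\le\zeta/\eta$. By Lemma \ref{hlem}(i),
$$\frac1s\int_0^sH([v])\,dv\ge\frac1s\int_{s/2}^sH([v])\,dv\ge C^{-1}H([s]),\qquad 0<s\le r .$$
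For $s<r$ we have $f=\tau$ and, by (\ref{g}), $|s\tau'(s)|\le3\tau(s)+g(s/r)H([s])\le C\tau(s)$. For $s>r$ we have $s\tau'(s)=-\tau(s)$ and $sf'(s)=r/s-\tau(s)$, and the last display at the point $r$ gives $r/s\le C\tau(s)$. Hence, almost everywhere,
\begin{equation}\label{der}
|s\tau'(s)|+|sf'(s)|\le C\tau(s).
\end{equation}
Since $H$ is bounded and $g(v)\le4v$, the continuous functions $f$ and $\tau$ are Lipschitz and vanish at $0$. Lemma \ref{beta}(i) and (\ref{der}) now give (\ref{s1}). For (\ref{s2}), use $|f-1|\le1+\tau$ and integrate by parts:
$$\int s\tau(s)\nu_t^x(ds)=c\int_0^1\tau(s)(1-s)^{\sigma-1}ds=\frac c\sigma\int_0^1\tau'(s)(1-s)^\sigma ds\le\frac Cm\int\tau\,d\nu_t^x .$$

\emph{Case 2: $mr\le\eta$.} Here $\zeta=r$. By Lemma \ref{hlem}(ii), $|H(r')-1|\le Cmr$ and $H(r')\ge1/3$ for all $r'\le r$. Write $f=g(\cdot/r)+\phi$, where
$$\phi(s)=\frac{g(s/r)}s\int_0^{\min(s,r)}(H([v])-1)\,dv .$$
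Differentiating as in Case 1 gives
$$|\phi(s)|+|s\phi'(s)|\le Cmr\,g(s/r)\min(1,r/s).$$
At a death time, Lemma \ref{beta}(i) gives $W(\phi)\le Crq$, and Lemma \ref{beta}(iii) gives $W(g(\cdot/r))\le40rq$. Since $q\le3E\tau(B)$, we obtain (\ref{s1}). At any other time, $|f(s)-1|\le I(s<r)+Cmr$, so the left side of (\ref{s2}) is at most $Cr$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $r_0\in\mathcal R$. For every right-censored sample $x$, of any size and with any ties, there is a coupling of $A\sim P^x$ and $A'\sim Q_{r_0}^x$ such that
$$E\|A-A'\|\le C\,\frac{\log(1+r_0\bar y)}{\bar y}\le Cr_0,\qquad\text{where }\bar y=1+Y(t_0).$$
\end{theorem}

\begin{proof}
We use Poisson embedding, as in Br\'emaud and Massouli\'e (1996). Take a Poisson process of points $(t,s,v)$, $v>0$, with mean measure $A_0(dt)\nu_t^x(ds)dv$, and proceed in time order. Give the atom $s\delta_t$ to $A$ if $v\le1$. Give it to $A'$ if $v\le f(s)$, where $f$ is computed from $t$ and the current threshold $R(t-)$ of $A'$. At a death time, use a new uniform variable to form the quantile coupling of $\beta_t$ and its reweighting by $f$. Give each atom of $A'$ a mark with density proportional to $H(\min(R(t-),[us]))$, and update $R$.

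By Lemma \ref{conj}, $A\sim P^x$. The marked point process of $A'$ has the conditional intensity described before (\ref{f}). This intensity determines its law (Jacod, 1975), so $A'\sim Q_{r_0}^x$. By construction,
$$E\|A-A'\|=E\iint s\,|f(s)-1|\,\nu_t^x(ds)A_0(dt)+E\sum_i\frac{W(f)}{\int f\,d\beta_{t_i}},$$
where the $i$th term of the sum is evaluated at $t_i$ and $R(t_i-)$. Apply Lemma \ref{step} and use $m(t)\ge\bar y$. The terms that contain $\tau$ are the rates and conditional probabilities of refining atoms of $A'$. Therefore
$$E\|A-A'\|\le C\min(r_0,1/\bar y)+C\,E\sum_{\theta\text{ refining}}\min(R(\theta-),1/\bar y).$$
The threshold leaves each value of $\mathcal R$ at most once. So the last sum is at most $\sum_{k\ge0}\min(2^{-k}r_0,1/\bar y)$, whatever the number of deaths. This series equals $2r_0$ if $r_0\bar y\le1$, and it is at most $(3+\log_2(r_0\bar y))/\bar y$ otherwise. The theorem follows.
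\end{proof}

The same bound holds for the L\'evy metric, which is dominated by $\|A-A'\|$.

\begin{corollary}\label{minimax}
For every $n\ge1$,
$$C^{-1}e^{-n/\kappa}\le\inf\{\Err(Q):Q\text{ is a finite sum prior},\ E_QK\le n\}\le Ce^{-n/\kappa}.$$
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{lower}. By (\ref{tv}) and Theorem \ref{main}, $\Err(Q_{r_0})\le Cr_0$. For large $n$, Lemma \ref{count} provides $r_0\le Ce^{-n/\kappa}$ with $EK\le n$. For the remaining $n$, use $\Err\le1$.
\end{proof}

The bound of Theorem \ref{main} also tends to zero for a fixed prior as the risk set at $t_0$ grows.

\begin{corollary}\label{bvm}
Fix $r_0\in\mathcal R$, and let $A_0$ have a positive continuous derivative on $[0,t_0]$. Let the lifetimes be i.i.d.\ with continuous cumulative hazard $A_*$, and let the censoring times be i.i.d.\ and independent of them. Put $\pi(t)=\Pr(\min(X_1,z_1)\ge t)$ and assume $\pi(t_0)>0$. Let $\hat A_N$ be the Nelson--Aalen estimator. Then, almost surely, the law of $\sqrt N(A-\hat A_N)$ under $Q_{r_0}^x$ converges weakly on $D[0,t_0]$ to that of a standard Brownian motion evaluated at $\int_0^t\pi^{-1}dA_*$.
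\end{corollary}

\begin{proof}
Kim and Lee (2004, Theorem 2 and Example 1) prove this statement for $P^x$. Almost surely $Y(t_0)/N\to\pi(t_0)$, so the coupling of Theorem \ref{main} satisfies $\sqrt N\,E\|A-A'\|=O(N^{-1/2}\log N)$.
\end{proof}

\section{Comparison to Compound Poisson Approximations}

We call $Q$ a \emph{compound Poisson prior} if the points $(\theta_i,p_i)$ form a Poisson process with mean measure $\rho_t(ds)\Lambda(dt)$, where $\Lambda$ is finite and nonatomic and each $\rho_t$ is a probability measure on $(0,1)$. Fixed atoms are thus excluded. For integers $y\ge0$, put
$$a_y(t)=\int s(1-s)^y\rho_t(ds),\qquad\text{so that}\qquad\sum_{y\ge0}a_y(t)=1 .$$
Suppose that all $z_j=t_0$, that $y$ of the $N$ individuals survive, and that the others die at distinct times. By Lemma \ref{conj}, on dropping the factor that comes from the continuous hazard,
\begin{equation}\label{SQ}
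\hat S_Q(t_0)\le\prod_{i=1}^{N-y}\frac{a_{N-i+1}(t_i)}{a_{N-i}(t_i)} .
\end{equation}

\begin{theorem}\label{cp}
As $n\to\infty$,
$$\inf\{\Err(Q):Q\text{ is a compound Poisson prior},\ E_QK\le n\}=(1+o(1))\,\frac{\kappa}{en}.$$
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\Err(Q)\le\epsilon$, where $\epsilon>0$ is small, and take all $z_j=t_0$. Put $G(y)=y\int a_y\,d\Lambda$, so that $E_QK\ge\sum_{y\ge1}G(y)/y$.

Let $y_0=\lceil\epsilon^{-1/2}\rceil$. The sample of size $y_0$ without deaths has positive probability, and it gives $\hat S_Q(t_0)=\exp(-G(y_0)/y_0)$. Hence
$$G(y_0)/y_0\ge1-\hat S_P(t_0)-\epsilon\ge\kappa/y_0-C/y_0^2-\epsilon,$$
and so $G(y_0)\ge\kappa-C\sqrt\epsilon$.

Now let $N>y\ge1$. On the event of $N-y$ distinct deaths, the law of the ordered death times has a positive density with respect to $\Lambda^{\otimes(N-y)}$. By (\ref{SP}), the product in (\ref{SQ}) is at least $e^{-\kappa/y}y/N-\epsilon$ for almost every ordered tuple. For $\Lambda$-almost every $t$, the vector $\mathbf a(t)=(a_y(t),\ldots,a_N(t))$ belongs to the support of the image of $\Lambda$ under $\mathbf a$. For such $t$, the ordered tuples with all $\mathbf a(t_i)$ in a given neighborhood of $\mathbf a(t)$ have positive measure, because $\Lambda$ is nonatomic. Shrinking the neighborhood, we obtain $a_N(t)/a_y(t)\ge e^{-\kappa/y}y/N-\epsilon$. Multiplying by $Na_y(t)$ and integrating gives
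\begin{equation}\label{rec}
G(N)\ge G(y)\left(1-\frac\kappa y-\frac{\epsilon N}y\right),\qquad N\ge y\ge1 .
\end{equation}

Put $y_{j+1}=\lfloor ey_j\rfloor\ge2y_j$. For $y=y_j\le N\le y_{j+1}$, the last factor in (\ref{rec}) is at least $(1-e\epsilon)(1-2\kappa/y_j)$. Since $\sum_j1/y_j\le2\sqrt\epsilon$, iteration gives
$$G(N)\ge(\kappa-C\sqrt\epsilon)(1-e\epsilon)^{j+1},\qquad y_j\le N\le y_{j+1}.$$
Also $\sum_{y_j\le N<y_{j+1}}1/N\ge\log(y_{j+1}/y_j)\ge1-\sqrt\epsilon$. Summing over $j$,
$$E_QK\ge(1-C\sqrt\epsilon)\,\frac\kappa{e\epsilon}.$$
For fixed $\alpha\in(0,1)$ and large $n$, this contradicts $E_QK\le n$ when $\epsilon=\alpha\kappa/(en)$.

\emph{Upper bound.} Let $Q$ have mean measure $\psi(s)\nu_t(ds)A_0(dt)$, where $\psi(s)=\min(1,(s/\epsilon^2)^\epsilon)$ and $\epsilon\le1/2$. Then $E_QK=\kappa/\epsilon+O(\log(1/\epsilon))$. It is enough to prove that $\Err(Q)\le\epsilon/e+C\epsilon^2$.

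Fix $x$. The continuous parts of the hazards of $\hat F_Q$ and $\hat F_P$ differ by at most $C\epsilon^2$ in norm. Let $F'$ have the continuous hazard of $\hat F_P$ and the hazard jumps of $\hat F_Q$. By (\ref{tv}), $d_{TV}(F',\hat F_Q)\le C\epsilon^2$. At $t_i$, write the hazard jumps of $\hat F_P$ and $F'$ as $b_i=D(t_i)/\sigma(t_i)$ and $b_i+\epsilon u_i$. With $B\sim\beta_{t_i}$, we have $\epsilon u_i=\Cov(\psi(B),B)/E\psi(B)$. Since $\psi$ is nondecreasing, parts (i) and (ii) of Lemma \ref{beta} give
$$0\le u_i\le\frac{E[\psi(B);\,B<\epsilon^2]}{\sigma(t_i)E\psi(B)}\le\frac{\Pr(B<\epsilon^2)}{\sigma(t_i)}\le\min(b_i,\epsilon^2).$$
Put $w_i=\sum_{j<i}u_j$. The survival function $S'$ of $F'$ is at most $\hat S_P$, so the measure $F'$ can exceed $\hat F_P$ only at the death times. Moreover, $S'(t_i-)\le e^{-\epsilon w_i}\hat S_P(t_i-)$ and $\hat S_P(t_i-)\le e^{-w_i}$. The excess at $t_i$ is therefore at most
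$$e^{-w_i}\left((b_i+\epsilon u_i)e^{-\epsilon w_i}-b_i\right)_+\le\epsilon e^{-w_i}(u_i-b_iw_i)_+\le\epsilon u_ie^{-w_i}(1-w_i)_+ .$$
The function $e^{-w}(1-w)_+$ decreases from $1$ to $0$ on $[0,\infty)$ and has integral $1/e$. The sum of $u_ie^{-w_i}(1-w_i)_+$ is a left Riemann sum for it with mesh at most $\epsilon^2$. Hence $d_{TV}(F',\hat F_P)\le\epsilon(1/e+\epsilon^2)$.
\end{proof}

The lower bound used only untied samples and the single number $\hat S_Q(t_0)$. The L\'evy distance between two finite measures on $\mathbb R$ is at least the difference of their masses. Theorem \ref{cp} therefore remains true when $d_{TV}$ is replaced by the L\'evy distance between the restrictions of the predictive distributions to $(0,t_0]$.

For homogeneous priors, the same obstruction appears for typical data. In contrast to Corollary \ref{bvm}, the rate of convergence is at best logarithmic.

\begin{theorem}\label{log}
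Let $Q$ be a compound Poisson prior in which $\rho_t$ does not depend on $t$, with the posterior given by Lemma \ref{conj}. Let the lifetimes be i.i.d.\ from a continuous distribution with $S_*=\Pr(X_1>t_0)\in(0,1)$, and let all $z_j=t_0$. Then, almost surely,
$$\limsup_{N\to\infty}\,\big(S_*-\hat S_Q(t_0)\big)\log N\ge S_*\log(1/S_*).$$
\end{theorem}

\begin{proof}
Let $k=k(N)=\lceil NS_*+N^{2/3}\rceil$. Almost surely, the deaths are distinct and, for all large $N$, there are at most $k$ survivors. Since $a_y$ decreases in $y$, (\ref{SQ}) then gives $\hat S_Q(t_0)\le a_N/a_k$. Fix $0<b<\log(1/S_*)$, and suppose that $a_N/a_k\ge S_*(1-b/\log N)$ for all large $N$. Then, for all large $N$,
$$a_NN\log N\ge a_kNS_*(\log N-b)\ge a_kk\log k,\qquad 2\le k<N .$$
By induction, $a_NN\log N$ is bounded away from zero for $N\ge2$. This contradicts $\sum_Na_N=1$. So $a_N/a_k<S_*(1-b/\log N)$ for infinitely many $N$. Finally, let $b$ increase to $\log(1/S_*)$.
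\end{proof}

We return to (\ref{AL}). For $n>1$, let $Q^*_n$ be its law when the sum runs over $\Gamma_i<nA_0(t_0)$. This is the compound Poisson prior with mean measure
\begin{equation}\label{ALm}
n\,\be\big(c(t)/n,\ c(t)-c(t)/n\big)(ds)\,A_0(dt).
\end{equation}
It has mean $A_0$ and $nA_0(t_0)$ expected atoms. By Lemma \ref{conj}, its posterior mean jump at a death time is $(D+c/n)/(c+Y)$. At an untied death, this is the jump for the beta process multiplied by $1+c/n$, whatever the size of the risk set. The next theorem shows that no prior with mean $A_0$ and fewer expected atoms does as well in this respect.

\begin{theorem}\label{exact}
Let $n>1$.
\begin{enumerate}
\item[(i)] $\Err(Q_n^*)\le c_+(1+A_0(t_0))/n$.
\item[(ii)] Let $Q$ be any finite sum prior with $E_QA=A_0$. Suppose that, for every $N$ and $Q$-almost every sample with all $z_j=t_0$,
\begin{equation}\label{jump}
E_Q(A\{t\}\mid x)\le\frac{1+c(t)/n}{c(t)+Y(t)}\qquad\text{whenever }D(t)=1 .
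\end{equation}
Then $E_QK\ge nA_0(t_0)$. If equality holds, then the points $(\theta_i,p_i)$ have mean measure (\ref{ALm}). In particular, $Q_n^*$ is the only compound Poisson prior that satisfies these assumptions and attains equality.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The continuous hazard of $\hat F_{Q_n^*}$ has density
$$\frac c{c+Y}\prod_{j=0}^{Y-1}\left(1-\frac{c/n}{c+j}\right)$$
with respect to $A_0$. The product lies between $1-Y/n$ and $1$, so this density is within $c_+/n$ of $c/(c+Y)$. Each hazard jump exceeds that of $\hat F_P$ by at most $c_+/n$ times the latter. Now apply the first inequality of (\ref{tv}) with the survival function $\hat S_P$.

(ii) For $y\ge0$, define the measure $\mu_y=E_Q\sum_ip_i(1-p_i)^y\delta_{\theta_i}$. Then $\mu_0=A_0$, and the total masses of the $\mu_y$ add up to $E_QK$. Fix $y\ge1$. Let $\Omega_N$ be the event that $X_N\le t_0$, that none of $X_1,\ldots,X_{N-1}$ equals $X_N$, and that exactly $y-1$ of them exceed $X_N$. If $A$ has an atom of size $p$ at $t$ and $S=S_A(t-)$, then $S>0$ and
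$$\sum_{N\ge y}\Pr(\Omega_N,\,X_N=t\mid A)=\sum_{N\ge y}\binom{N-1}{y-1}(1-S)^{N-y}S^yp(1-p)^{y-1}=p(1-p)^{y-1}.$$
Thus, for every nonnegative Borel function $\ell$,
\begin{align*}
\sum_NE_Q[\ell(X_N);\,\Omega_N]&=\int\ell\,d\mu_{y-1},\\
\sum_NE_Q[\ell(X_N)(1-A\{X_N\});\,\Omega_N]&=\int\ell\,d\mu_y .
\end{align*}
On $\Omega_N$, the first $N$ observations have $D(X_N)=1$ and $Y(X_N)=y$. Conditioning on them and using (\ref{jump}) gives
$$\mu_y(dt)\ge\frac{c(t)-c(t)/n+y-1}{c(t)+y}\,\mu_{y-1}(dt).$$
Let $\xi_t\sim\be(1+c(t)/n,\ c(t)-c(t)/n)$. By induction, $\mu_y(dt)\ge E(1-\xi_t)^yA_0(dt)$. Since $\sum_{y\ge0}E(1-\xi_t)^y=E\xi_t^{-1}=n$, we obtain $E_QK\ge nA_0(t_0)$.

If equality holds, then $\mu_y(dt)=E(1-\xi_t)^yA_0(dt)$ for every $y$. A finite measure on $[0,1]$ is determined by its moments. So the mean measure of the points, multiplied by $s$, equals $\Pr(\xi_t\in ds)A_0(dt)$. Dividing by $s$ gives (\ref{ALm}).
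\end{proof}

Table 1 collects the results. Its first row is the series of Ferguson and Klass (1972), truncated at a fixed jump size $r\in(0,1)$. To verify that row, take $\lfloor\sqrt N\rfloor$ distinct deaths among $N$ individuals. Then $\hat S_Q(t_0)\le(1-r)^{\lfloor\sqrt N\rfloor}\to0$ by (\ref{SQ}), while $\hat S_P(t_0)\to1$ by (\ref{SP}).

\begin{table}[htbp]
\caption{Expected number of atoms and maximum posterior error.}
\begin{center}
\begin{tabular}{lll}
\hline\hline
Prior & $EK$ & $\Err$\\
\hline
Jumps larger than $r$ & $\kappa\log(1/r)+O(1)$ & $1$\\
$Q_n^*$ & $nA_0(t_0)$ & of order $1/n$\\
Best compound Poisson priors & at most $n$ & $(1+o(1))\kappa/(en)$\\
$Q_{r_0}$, as in Corollary \ref{minimax} & at most $n$ & of order $e^{-n/\kappa}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

Under the assumptions of Section 2, the smallest maximum posterior error of a finite sum prior with $n$ expected atoms has order $e^{-n/\kappa}$. Within the compound Poisson class, the approximation (\ref{AL}) can be improved by at most a constant factor. Letting the truncation threshold respond to the earlier atoms turns the order $1/n$ into the exponential order.

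The results concern what a finite sum prior can achieve, and we make no claim about computing time. The number $n$ is a prior expectation, since any posterior has an atom at each death time. The constants in Corollary \ref{minimax} have not been optimized. The proof of Lemma \ref{hlem}(ii) uses the fact that the risk set decreases in time, so it does not cover left truncation or multistate models.

\begin{thebibliography}{99}
\bibitem{al} Al-Labadi, L. (2016). On metrizing vague convergence of random measures with applications on Bayesian nonparametric models. arXiv:1610.03083.
\bibitem{as} Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
\bibitem{bm} Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes processes. \emph{Annals of Probability}, 24, 1563--1588.
\bibitem{ch} Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. \emph{Bernoulli}, 25, 1256--1288.
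\bibitem{dl} De Blasi, P., Lijoi, A. and Pr\"unster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. \emph{Statistica Sinica}, 23, 1299--1321.
\bibitem{fk} Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. \emph{Annals of Mathematical Statistics}, 43, 1634--1643.
\bibitem{gr} Griffin, J. E. (2016). An adaptive truncation method for inference in Bayesian nonparametric models. \emph{Statistics and Computing}, 26, 423--441.
\bibitem{hj} Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Annals of Statistics}, 18, 1259--1294.
\bibitem{ij} Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. \emph{Journal of the American Statistical Association}, 96, 161--173.
\bibitem{ja} Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 31, 235--253.
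\bibitem{ki} Kim, Y. (1999). Nonparametric Bayesian estimators for counting processes. \emph{Annals of Statistics}, 27, 562--588.
\bibitem{kl1} Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. \emph{Annals of Statistics}, 29, 666--686.
\bibitem{kl2} Kim, Y. and Lee, J. (2004). A Bernstein--von Mises theorem in the nonparametric right-censoring model. \emph{Annals of Statistics}, 32, 1492--1512.
\bibitem{lk} Lee, J. and Kim, Y. (2004). A new algorithm to generate beta processes. \emph{Computational Statistics and Data Analysis}, 47, 441--453.
\bibitem{lr} Ley, C., Reinert, G. and Swan, Y. (2017). Distances between nested densities and a measure of the impact of the prior in Bayesian statistics. \emph{Annals of Applied Probability}, 27, 216--241.
\bibitem{ng} Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2024). Independent finite approximations for Bayesian nonparametric inference. \emph{Bayesian Analysis}, 19. arXiv:2009.10780.
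\bibitem{wa} Walker, S. G. (2007). Sampling the Dirichlet mixture model with slices. \emph{Communications in Statistics -- Simulation and Computation}, 36, 45--54.
\end{thebibliography}

\end{document}
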